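\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bind}{\otimes}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\CAP}{\operatorname{Cap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Sharp Capacity Bounds for Holographic Reduced Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A holographic reduced representation (HRR) stores $m$ symbol-value pairs, or slots, in one $d$-dimensional vector. Each value is retrieved by unbinding and then quantized to one of $k$ codewords. Velasquez Olivera, Thomas and Saad recently bounded the information that survives this process by $\min(\frac{md}{2}\log(1+\frac1m),\,m\log k)$. Their argument replaces the unbinding noise by Gaussian noise and adds a variance floor $t^2$ that dominates the cross-talk. In this paper, we analyze the channel without approximation and for every $t\ge0$. For spectrally flat values, we prove that the quantized slots together carry at most $d/2+\log k$ nats, however many slots there are. We determine the capacity up to universal constants for all parameters: it has order $\min\{m\log k,\ d+\log k,\ d\log(1+m/(dt^2))\}$. Both coefficients in $d/2+\log k$ are optimal. The earlier inequality holds for the exact channel when $dt^2\ge3m$, and this threshold is optimal up to a constant. We also give explicit bounds for arbitrary values and for Gaussian codebooks. The main tool is the Brascamp--Lieb inequality, which shows that, given the input and the bundle, the total correlation of the quantized slots is at most the entropy of one slot.
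\end{abstract}

\section{Introduction}

Vector symbolic architectures represent structured data by binding and superposing high-dimensional vectors, and the question of how much one such vector can hold goes back to Plate's work on HRRs~\cite{plate}. Frady, Kleyko and Sommer~\cite{frady} model the cross-talk as Gaussian and add up the information retrieved from the separate items. Thomas, Dasgupta and Rosing~\cite{tdr} and Clarkson, Ubaru and Yang~\cite{cuy} prove that certain dimensions suffice for specific retrieval tasks in related architectures. Kleyko et al.~\cite{kleyko} measure the rates of decoders that process the bundle jointly with all the keys. These works concern particular retrieval procedures. When the codebook and the cleanup are learned, one needs a limit that holds for all of them.

The closest work to ours is that of Velasquez Olivera, Thomas and Saad~\cite{source}, who study an autoencoder with an HRR bottleneck. For an input $\x$ and a quantized latent $\hat\z$, their Proposition~1 states that
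\begin{equation}\label{eq:old}
I(\x;\hat\z)\le\min\Bigl\{\frac{md}{2}\log\Bigl(1+\frac1m\Bigr),\ m\log k\Bigr\}
\end{equation}
under a noise model in which each slot is an additive white Gaussian noise channel. Adding the contributions of the slots costs an error equal to their total correlation. Their Proposition~2 bounds this error by $O(m^2/(t^4d))$ for a Gaussian approximation of the joint law, after independent noise of variance $t^2$ is added with $dt^2\gtrsim m\log d$. The cross-talk has variance about $m/d$, so this floor is larger than the noise under study. It cannot be removed from their argument, since they also show that the retrievals satisfy exact linear constraints when $t=0$. It was therefore open whether the slots of the exact channel can use these constraints to carry much more than $d/2$ nats.

We show that for spectrally flat values the constraints are worth at most one additional slot, and that this gain can be realized. Our contributions are as follows.
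\begin{itemize}
\item We prove a capacity bound for the exact channel that holds for every encoder, all slotwise quantizers and every $t\ge0$ (Proposition~\ref{prop:cap}). For flat values it gives \eqref{eq:old} with no error term once $dt^2\ge3m$. In the regime of~\cite{source}, it lowers the first term of \eqref{eq:old} from order $d$ to $3m/(2t^2)$. Proposition~\ref{prop:gauss} treats Gaussian codebooks.
\item We prove a slot independence bound that needs neither a floor nor a Gaussian approximation (Proposition~\ref{prop:indep}).
\item We prove matching lower bounds (Proposition~\ref{prop:tight}). They determine the capacity for flat values up to universal constants for all parameters, and up to a factor $1+o(1)$ in two regimes.
\end{itemize}
We use the geometric Brascamp--Lieb inequality~\cite{bl,ball} in the Gaussian form of Chen, Dafnis and Paouris~\cite{cdp}, together with the entropy duality of Carlen and Cordero-Erausquin~\cite{cce}. Ball~\cite{ball} applied this inequality to sections of cubes, and Liu, Courtade, Cuff and Verd\'u~\cite{lccv} used inequalities of this type to prove converses in multiterminal information theory. What we add is the reduction from HRR unbinding, a rescaling argument for non-flat spectra, and the matching constructions.

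\section{Preliminaries of HRR spectra}

Binding is circular convolution on $\R^d$ and is written $\bind$. Unbinding by $\s$ means binding with $\s^\dagger$, where $(\s^\dagger)_j=s_{-j}$. We use capital letters for unnormalized Fourier coefficients,
\[
V_\omega=\sum_{j=0}^{d-1}v_je^{-2\pi \mathrm{i}j\omega/d},\qquad \omega\in\mathbb Z_d .
\]
Binding multiplies these coefficients, $\dagger$ conjugates them, and $\|\vv\|^2=\frac1d\sum_\omega|V_\omega|^2$. An \emph{HRR vector} has law $\cN(0,I/d)$, so that $\E|V_\omega|^2=1$. A vector is \emph{unitary}, or spectrally flat, if $|V_\omega|=1$ for all $\omega$. This is the normalization proposed for learning with HRRs in~\cite{ganesan}.

Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and subscripts indicate dependence on parameters.

\section{Information limits of HRR latents}

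\subsection{Channel model}

An encoder maps the input $\x$ to values $\vv_1,\dots,\vv_m\in\R^d$ with $\frac1m\sum_i\E\|\vv_i\|^2\le1$. The symbols $\s_i\sim\cN(0,I/d)$ and the noise vectors $\g_i\sim\cN(0,I)$ are independent of each other and of $\x$. The bundle, the retrievals and the quantized slots are
\begin{equation}\label{eq:model}
\z=\sum_{i=1}^m\s_i\bind\vv_i,\qquad
\tilde\vv_i=\s_i^\dagger\bind\z+t\g_i,\qquad
J_i=Q_i(\tilde\vv_i)\in\{1,\dots,k\}.
\end{equation}
Here $k\ge2$, $t\ge0$, and the $Q_i$ are arbitrary measurable maps, such as a denoising network followed by a nearest-neighbor search. We write $J=(J_1,\dots,J_m)$.

We keep the convention of~\cite{source}: the law of the retrievals is averaged over the symbols, and the rebinding step that turns $J$ into $\hat\z$ is treated as a fixed map. Thus $I(\x;\hat\z)\le I(\x;J)$, with equality when this map is injective. For distinct codewords, almost every choice of rebinding vectors makes it injective, because each collision is a nontrivial linear condition on those vectors. We therefore state all results for $I(\x;J)$. Appendix~\ref{app:limits} treats a receiver that knows the symbols.

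The encoder enters our bound through one number, its \emph{spectral defect}
\[
\Phi=-\frac1{md}\sum_{i,\omega}\E\log|V_{i\omega}|^2 .
\]
By Jensen's inequality $\Phi\in[0,\infty]$, and $\Phi=0$ exactly when the values are almost surely unitary.

\subsection{Capacity of the exact latent channel}

\begin{proposition}[Capacity]\label{prop:cap}
Let $\tau=dt^2/3$. For every encoder and all quantizers, $I(\x;J)\le m\log k$ and
\begin{align}
I(\x;J)&\le\log k+(m-1)\,\frac d2\log\Bigl(1+\frac1{m-1+\tau}\Bigr)+\frac d2\Phi,\label{eq:main}\\
I(\x;J)&\le\frac d2\log\Bigl(1+\frac m\tau\Bigr)+\frac d2\Phi.\label{eq:floor}
\end{align}
In particular, unitary values satisfy
\[
I(\x;\hat\z)\le\frac d2+\log k\qquad\text{for all }m\ge1\text{ and }t\ge0 .
\]
\end{proposition}

The middle term of \eqref{eq:main} is $0$ when $m=1$, and the right side of \eqref{eq:floor} is $+\infty$ when $t=0$.

\begin{proof}[Proof outline]
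We reveal $\z$ to the receiver. Given $(\x,\z)$, the symbols are exactly Gaussian and satisfy one linear constraint at each frequency. For unitary values, the Brascamp--Lieb inequality then gives
\[
H(J\mid\x,\z)\ge\Bigl(1-\frac1m\Bigr)\sum_iH(J_i\mid\x,\z).
\]
Consequently $I(\x;J\mid\z)\le\log k+(1-\frac1m)\sum_iI(\x;J_i\mid\z)$, and each summand is bounded by a Gaussian divergence. For general values we first rescale the Fourier coordinates of the symbols. The rescaling and the information in $\z$ together cost at most $d\Phi/2$. The complete proof is in Appendix~\ref{app:cap}.
\end{proof}

The proof also allows $Q_i$ to depend on $\z$. At $t=0$ it therefore covers every rule that computes $J_i$ from $\s_i$ and $\z$, including exact inverses and learned unbinding maps.

For HRR vectors, $\Phi$ is a constant, and a more careful rescaling removes its leading-order effect. We call the values \emph{HRR-distributed} if the encoder and the quantizers may depend on a random codebook $\cC$, the pair $(\x,\cC)$ is independent of the symbols and the noise, and $\vv_1,\dots,\vv_m$ are independent HRR vectors after averaging over $(\x,\cC)$. For example, $\x$ may select distinct entries of an independent Gaussian codebook.

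\begin{proposition}[Gaussian codebooks]\label{prop:gauss}
For HRR-distributed values and every $t\ge0$,
\[
I(\x;J\mid\cC)\le\frac{d+2}{2m}+\min\Bigl\{\frac d2+C\log k\cdot\log\Bigl(2+\frac d{\log k}\Bigr),\ \frac d2\log\Bigl(1+\frac m\tau\Bigr)\Bigr\}.
\]
\end{proposition}

\begin{proof}[Proof outline]
We use the Brascamp--Lieb exponent $1-L/m$ in place of $1-1/m$. This costs $L\log k$, but it tolerates spectral peaks of height up to about $L$. The cost of flattening the higher peaks is exponentially small in $L$. Appendix~\ref{app:gauss} gives the details.
\end{proof}

\paragraph{Comparison with the Gaussian model}
The first term of \eqref{eq:old} is at least $\frac d2\log2$. Hence \eqref{eq:floor} implies \eqref{eq:old} for the exact channel with unitary values whenever $dt^2\ge3m$. Proposition~\ref{prop:gauss} does the same for HRR-distributed values when $m\ge2$, $d\ge20$ and $dt^2\ge12m$, because $0.55+\log\frac54<2\log\frac32$. In the regime $dt^2\gtrsim m\log d$ of~\cite{source}, our bound for unitary values is at most $3m/(2t^2)=O(d/\log d)$. For fixed $m$ and $t$, it stays bounded as $d\to\infty$.

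\subsection{Slot independence after quantization}

All retrievals share the random gain $|Z_\omega|$ at frequency $\omega$. We therefore measure their dependence given both the input and the bundle, by the total correlation
\[
\TC=\sum_{i=1}^mH(J_i\mid\x,\z)-H(J\mid\x,\z).
\]
This differs from the quantity in~\cite[Proposition~2]{source}, which concerns unquantized retrievals and conditions on $\x$ alone. At $t=0$, neither difference can be avoided (Appendix~\ref{app:limits}).

\begin{proposition}[Slot independence]\label{prop:indep}
For every encoder, all quantizers and every $t\ge0$, we have $\TC\le\log k+d\Phi/2$. For unitary values,
\[
\TC\le\min\Bigl\{\log k,\ \frac{3m^2}{4t^4d}\Bigr\}.
\]
\end{proposition}

\begin{proof}[Proof outline]
The bounds involving $\log k$ come from the Brascamp--Lieb step above. The remaining bound follows from the exact conditional covariance of the retrievals, which is a rank-one perturbation of a scalar matrix at each frequency. See Appendix~\ref{app:indep}.
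\end{proof}

\section{Tightness results and analysis}

Let $\CAP=\CAP(m,d,k,t)$ be the supremum of $I(\x;J)$ over input distributions, encoders with unitary values, and quantizers. We assume $d\ge3$, so that there is at least one complex frequency.

\begin{proposition}[Tightness]\label{prop:tight}
\leavevmode
\begin{enumerate}
\item[(a)] For all $m\ge1$, $d\ge3$, $k\ge2$ and $t\ge0$, we have $cU\le\CAP\le\frac32U$, where
\[
U=\min\Bigl\{m\log k,\ d+\log k,\ d\log\Bigl(1+\frac m{dt^2}\Bigr)\Bigr\}.
\]
\item[(b)] Let $t=0$. Then
\[
\CAP=(1+o(1))\min\Bigl\{m\log k,\ \frac d2+\log k\Bigr\}
\]
along every sequence of parameters that satisfies one of the following:
\begin{enumerate}
\item[(i)] $m\to\infty$, $d/m\to\infty$ and $\log k=o(d)$;
\item[(ii)] $d=o(\log k)$ and $\log k=o(md)$.
\end{enumerate}
\item[(c)] For $t=0$ in regime (i), the same formula gives the supremum of $I(\x;J\mid\cC)$ over HRR-distributed values.
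\end{enumerate}
The lower bounds in (a) and (b) use one quantizer shared by all slots.
\end{proposition}

\begin{proof}[Proof outline]
A random codebook with nearest-neighbor cleanup attains the terms $m\log k$ and $d/2$. To go beyond them, each slot rounds its Fourier coefficients, and the receiver uses the linear constraint that ties the slots together. The rounding errors do not accumulate as $m$ grows. The constructions are analyzed in Appendix~\ref{app:tight}.
\end{proof}

\paragraph{Codebook sizing}
Take $t=0$ and $1\ll m\ll d$. To leading order, the capacity is $m\log k$ until $\log k$ reaches $d/(2m)$. It then stays at $d/2$ for as long as $\log k=o(d)$. The saturation predicted in~\cite{source} is therefore correct for the exact channel and every subexponential codebook, even if the slots are decoded jointly. For $d\ll\log k\ll md$ the capacity grows again, as $\log k$. This shows that neither coefficient in $d/2+\log k$ can be lowered.

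\paragraph{Size of the variance floor}
By part (a), $\CAP\ge cd\log(1+m/(dt^2))$ for $t>0$ and large $k$, while $\CAP\to\infty$ as $k\to\infty$ for $t=0$. The right side of \eqref{eq:old} never exceeds $d/2$. Hence \eqref{eq:old} fails for the exact channel when $dt^2/m$ is below a universal constant and $k$ is large. Our sufficient condition $dt^2\ge3m$ is optimal up to a constant factor.

\section{Discussion}

We have determined the capacity of the exact HRR latent channel with flat values up to universal constants, and we have found its leading term for large numbers of slots in two regimes. The linear constraints among the retrievals make their total correlation infinite, yet they add at most $\log k$ nats after quantization. This is why the Gaussian model predicts the right leading term $d/2$ for subexponential codebooks. We have not determined the leading constant when $\log k$ is proportional to $d$, when $\log k$ is at least of order $md$, or when $m$ is bounded. Our results concern the channel, and they do not show that training produces disentangled representations.

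\appendix

\section{Properties and structure of the exact channel}

\subsection{Distribution of the retrievals given the bundle}

Assume $\Phi<\infty$, so that every $V_{i\omega}$ is almost surely nonzero and $\log|V_{i\omega}|$ is integrable. Put $\sigma^2=dt^2=3\tau$. In the Fourier domain, \eqref{eq:model} reads
\begin{equation}\label{eq:fourier}
Z_\omega=\sum_iS_{i\omega}V_{i\omega},\qquad Y_{i\omega}=\overline{S_{i\omega}}\,Z_\omega+\sigma G_{i\omega},
\end{equation}
where $Y_i$ is the transform of $\tilde\vv_i$ and $G_i$ is that of $\g_i/\sqrt d$. For $0\le\omega\le d/2$, the variables $S_{i\omega}$ and $G_{i\omega}$ are independent Gaussians of variance $1$. They are real if $\omega=-\omega$ and circularly symmetric complex otherwise. The remaining frequencies are their conjugates.

A complex frequency contributes two real coordinates, which we assign to $\omega$ and $-\omega$. Unless stated otherwise, sums over $\omega$ run through $\mathbb Z_d$, and each term of a Gaussian divergence carries the factor $\frac12$. Define
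\[
P_\omega=\sum_i|V_{i\omega}|^2,\qquad p_{i\omega}=\frac{|V_{i\omega}|^2}{P_\omega},\qquad R_\omega=\frac{|Z_\omega|^2}{P_\omega}.
\]
The power constraint says that $\frac1d\sum_\omega\E P_\omega\le m$. We drop the subscript $\omega$ when working at one frequency.

Given $\x$, we have $Z\sim\cN(0,P)$. Thus $R$ is independent of $\x$, with law $\chi_1^2$ at real frequencies and $\mathrm{Exp}(1)$ at complex ones. Since $\E R=1$ and $\E R^2\le3$, Jensen's inequality with weight $R$ gives
\begin{equation}\label{eq:size}
\E[Rf(R)]\le f(3)\qquad\text{for concave nondecreasing }f.
\end{equation}

Let $V=(V_i)_{i\le m}$ and $u=V/\sqrt P$. Conditioning on $Z$ fixes $u^*\overline S=\overline Z/\sqrt P$ and leaves the component of $\overline S$ orthogonal to $u$ standard Gaussian. Hence, given $(\x,\z)$, the frequencies $0\le\omega\le d/2$ remain independent, and
\begin{equation}\label{eq:law}
\overline S\sim\cN\Bigl(\frac{\overline Z}{P}V,\ I-uu^*\Bigr),\qquad
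Y\sim\cN\bigl(RV,\ |Z|^2(I-uu^*)+\sigma^2I\bigr).
\end{equation}

\subsection{Decomposition of the spectral defect}

Let $\psi(r)=r-1-\log r$. This function is convex and nonnegative, and $\psi(1)=0$. Set
\[
F_1=\frac12\sum_\omega\E\,\psi(P_\omega/m),\qquad F_2=\frac1{2m}\sum_{i,\omega}\E\,\psi(mp_{i\omega}).
\]
Since $\sum_ip_i=1$, we have $\frac1m\sum_i\psi(mp_i)=\log(P/m)-\frac1m\sum_i\log|V_i|^2$. Therefore
\begin{equation}\label{eq:F}
F_1+F_2=\frac12\sum_\omega\E\Bigl(\frac{P_\omega}m-1\Bigr)+\frac d2\Phi\le\frac d2\Phi .
\end{equation}

\section{Proofs of theoretical results}

The bounds involving $\Phi$ are trivial when $\Phi=\infty$, so we assume $\Phi<\infty$. We repeatedly use that a mutual information is at most the expected divergence of the conditional law from any reference law that does not depend on the input.

\subsection{Proof of Proposition~\ref{prop:indep} (slot independence)}\label{app:indep}

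We use the following form of the Brascamp--Lieb inequality~\cite[Theorem~1(i)]{cdp}. Let $(X_1,\dots,X_m)$ be a centered Gaussian vector, divided into blocks, with possibly singular covariance $\Sigma=(\Sigma_{ij})$. If $\Sigma\preceq q\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{mm})$, then all measurable $f_i\ge0$ satisfy
\begin{equation}\label{eq:cdp}
\E\prod_if_i(X_i)\le\prod_i\bigl(\E f_i(X_i)^q\bigr)^{1/q}.
\end{equation}
The next lemma is its standard entropy form~\cite{cce}. Subscripts on measures denote block marginals.

\begin{lemma}\label{lem:bl}
Let $0<\theta<1$, and let $\Gamma$ be a centered Gaussian law with $\Sigma\preceq I$ and $\Sigma_{ii}\succeq(1-\theta)I$ for all $i$. Every probability measure $\nu$ satisfies
\[
(1-\theta)\sum_iD(\nu_i\|\Gamma_i)\le D(\nu\|\Gamma).
\]
\end{lemma}

\begin{proof}
Assume the right side is finite, and let $f_i=(d\nu_i/d\Gamma_i)^{1-\theta}$. By \eqref{eq:cdp} with $q=1/(1-\theta)$, we have $\E_\Gamma\prod_if_i\le1$. The variational formula for relative entropy gives $\E_\nu\sum_i\log f_i\le D(\nu\|\Gamma)+\log\E_\Gamma\prod_if_i$, which proves the claim.
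\end{proof}

The following lemma lets us replace the true power shares $p_{i\omega}$ by flatter shares $\lambda_{i\omega}$ at an explicit cost.

\begin{lemma}\label{lem:key}
Let $m\ge2$ and $1/m\le\theta<1$. Let $\lambda_{i\omega}=\lambda_{i,-\omega}\in(0,\theta]$ be functions of $\x$ with $\sum_i\lambda_{i\omega}=1$. Put
\[
r_{i\omega}=\frac{p_{i\omega}}{\lambda_{i\omega}},\qquad b_{i\omega}=\frac{1-p_{i\omega}}{1-\lambda_{i\omega}}.
\]
Then
\[
(1-\theta)\sum_iH(J_i\mid\x,\z)-H(J\mid\x,\z)\le\frac12\sum_{i,\omega}\E\bigl[\theta\,\psi(r_{i\omega})-(1-\theta)\,\psi(b_{i\omega})\bigr].
\]
\end{lemma}

Here $\E\psi(b_i)<\infty$, because $p_j\le b_i\le1/(1-\theta)$ for $j\ne i$ and $\log p_j$ is integrable.

\begin{proof}
Fix $(\x,\z)$. Until the last line, all laws and entropies are conditional on this value.

\emph{Step 1: rescaling.} Let $\xi_{i\omega}=(V_{i\omega}/|V_{i\omega}|)(S_{i\omega}-\E S_{i\omega})$. At a complex frequency, replace the pair $\xi_{i\omega},\xi_{i,-\omega}$ by $\sqrt2\re\xi_{i\omega}$ and $\sqrt2\im\xi_{i\omega}$. By \eqref{eq:law}, the $d$ vectors $\xi_\omega\in\R^m$ are independent, and each is standard Gaussian on the hyperplane $(\sqrt{p_\omega})^\perp$. Define
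\[
X_i=\bigl((\sqrt{r_{i\omega}}\,\xi_{i\omega})_\omega,\ \g_i\bigr),
\]
and let $\Pi$ be the law of $X=(X_1,\dots,X_m)$. The block $X_i$ determines $(\s_i,\g_i)$, and hence $J_i$.

At each frequency, the matrix $A=\operatorname{diag}(\sqrt{r_i})$ satisfies $\langle\sqrt\lambda,Ay\rangle=\langle\sqrt p,y\rangle$ for all $y\in\R^m$. So $A$ maps $(\sqrt p)^\perp$ onto $(\sqrt\lambda)^\perp$. Let $\Gamma$ be the product of the standard Gaussian laws on the hyperplanes $(\sqrt{\lambda_\omega})^\perp$ and the laws of the $\g_i$. Its covariance is an orthogonal projection. Its $i$th diagonal block is diagonal, with entries $1-\lambda_{i\omega}$ and $1$. Thus Lemma~\ref{lem:bl} applies to $\Gamma$.

\emph{Step 2: conditioning on the code.} Apply Lemma~\ref{lem:bl} to $\nu=\Pi(\cdot\mid J=j)$ and average over $j$. The average of $D(\nu\|\Gamma)$ is $H(J)+D(\Pi\|\Gamma)$. The average of $D(\nu_i\|\Gamma_i)$ is $I(X_i;J)+D(\Pi_i\|\Gamma_i)$, and $I(X_i;J)\ge H(J_i)$. Hence
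\begin{equation}\label{eq:step2}
(1-\theta)\sum_iH(J_i)-H(J)\le D(\Pi\|\Gamma)-(1-\theta)\sum_iD(\Pi_i\|\Gamma_i).
\end{equation}

\emph{Step 3: the Gaussian divergences.} The noise coordinates contribute nothing, and the rest splits over frequencies. Both $\sqrt p$ and $\sqrt\lambda$ are unit vectors. In orthonormal bases that end with these vectors, $A$ is block triangular with last diagonal entry $1$. Its restriction to $(\sqrt p)^\perp$ therefore has squared determinant $\prod_ir_i$. One frequency contributes to $2D(\Pi\|\Gamma)$ the amount
\[
\sum_ir_i(1-p_i)-(m-1)-\sum_i\log r_i=\sum_i\psi(r_i)-\sum_i\lambda_i(r_i-1)^2,
\]
where we used $\sum_i\lambda_i(r_i-1)^2=\sum_ir_ip_i-1$.

The ratio of the $i$th marginal variances is $r_ib_i$, and $b_i-1=-\lambda_i(r_i-1)/(1-\lambda_i)$. The contribution to $2D(\Pi_i\|\Gamma_i)$ is thus
\[
\psi(r_ib_i)=\psi(r_i)+\psi(b_i)+(r_i-1)(b_i-1)=\psi(r_i)+\psi(b_i)-\frac{\lambda_i(r_i-1)^2}{1-\lambda_i}.
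\]
Twice the contribution to the right side of \eqref{eq:step2} is therefore
\[
\sum_i\bigl[\theta\psi(r_i)-(1-\theta)\psi(b_i)\bigr]-\sum_i\lambda_i(r_i-1)^2\Bigl(1-\frac{1-\theta}{1-\lambda_i}\Bigr).
\]
The last sum is nonnegative because $\lambda_i\le\theta$. Dropping it and averaging over $(\x,\z)$ proves the lemma.
\end{proof}

We now prove Proposition~\ref{prop:indep}. For $m=1$ we have $\TC=0$. For $m\ge2$, Lemma~\ref{lem:key} with $\theta=\lambda_{i\omega}=1/m$ and \eqref{eq:F} give
\[
\TC\le\frac1m\sum_iH(J_i\mid\x,\z)+F_2\le\log k+\frac d2\Phi .
\]
For $t>0$, put $y_\omega=|Z_\omega|^2/\sigma^2$ and $\gamma_\omega=y_\omega/(1+y_\omega)$. The covariance of $Y$ in \eqref{eq:law} equals $(|Z|^2+\sigma^2)(I-\gamma uu^*)$. By data processing, $\TC$ is at most the total correlation of this Gaussian law, so
\[
\TC\le\frac12\sum_\omega\E\Bigl[\sum_i\log(1-\gamma p_i)-\log(1-\gamma)\Bigr]
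\le\frac12\sum_\omega\E\Bigl[\log(1+y)-\frac y{1+y}\Bigr]\le\frac14\sum_\omega\E y^2 .
\]
For unitary values $y=mR/\sigma^2$, and the last expression is at most $3dm^2/(4\sigma^4)=3m^2/(4t^4d)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cap} (capacity)}\label{app:cap}

The bound $m\log k$ is the entropy bound for $J$, and it implies \eqref{eq:main} when $m=1$. In Steps 2 and 3 we may therefore assume $m\ge2$.

\paragraph{Step 1: revealing the bundle}
Comparing the law of $\z$ given $\x$ with $\cN(0,\frac mdI)$ gives $I(\x;\z)\le F_1$. Hence
\begin{equation}\label{eq:reveal}
I(\x;J)\le F_1+I(\x;J\mid\z).
\end{equation}

\paragraph{Step 2: reduction to single slots}
We have $I(\x;J\mid\z)\le\sum_iH(J_i\mid\z)-H(J\mid\x,\z)$. Applying Lemma~\ref{lem:key} and $H(J_i\mid\z)\le\log k$ yields
\begin{equation}\label{eq:reduce}
I(\x;J\mid\z)\le\theta m\log k+(1-\theta)\sum_iI(\x;J_i\mid\z)+\frac12\sum_{i,\omega}\E\bigl[\theta\psi(r_{i\omega})-(1-\theta)\psi(b_{i\omega})\bigr].
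\end{equation}

\paragraph{Step 3: the single-slot bound}
Take $\theta=\lambda_{i\omega}=1/m$, and put $\kappa=1-1/m$ and $\alpha=1/(m-1+\tau)$. At one frequency let $w=\kappa|Z|^2+\sigma^2$. By \eqref{eq:law}, given $(\x,\z)$, the coefficient $Y_i$ has mean $RV_i$ and variance $wb_i'$, where
\[
b_i'=1+\frac{\kappa|Z|^2}{w}(b_i-1).
\]
Since $\sum_ib_i=m$, also $\sum_ib_i'=m$. Convexity gives $\psi(b_i')\le\psi(b_i)$.

We compare the law of each $Y_i$ with $\cN(0,(1+\alpha)w)$, which depends only on $\z$. Twice the contribution of this frequency to the sum of the $m$ divergences is
\[
\sum_i\Bigl[\frac{b_i'+R^2|V_i|^2/w}{1+\alpha}-1+\log\frac{1+\alpha}{b_i'}\Bigr]
=\frac{m+R^2P/w}{1+\alpha}-m+m\log(1+\alpha)+\sum_i\psi(b_i').
\]
By \eqref{eq:size},
\[
\E\Bigl[\frac{R^2P}{w}\Bigm|\x\Bigr]=\E\Bigl[R\,\frac{PR}{\kappa PR+\sigma^2}\Bigm|\x\Bigr]\le\frac P{\kappa P+\tau}.
\]
The right side is concave and nondecreasing in $P>0$. Its average over $\x$ and $\omega$ is therefore at most $m/(\kappa m+\tau)=m\alpha$. Consequently
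\[
\sum_iI(\x;J_i\mid\z)\le\sum_iI(\x;\tilde\vv_i\mid\z)\le\frac{md}2\log(1+\alpha)+\frac12\sum_{i,\omega}\E\psi(b_{i\omega}).
\]
When we insert this into \eqref{eq:reduce}, the terms in $\psi(b_{i\omega})$ cancel, leaving
\[
I(\x;J\mid\z)\le\log k+(m-1)\frac d2\log(1+\alpha)+F_2 .
\]
Together with \eqref{eq:reveal} and \eqref{eq:F}, this proves \eqref{eq:main}.

\paragraph{Step 4: the floor bound}
Let $t>0$, $y=PR/\sigma^2$ and $\gamma=y/(1+y)$. Compare the law of the whole vector $Y$ in \eqref{eq:law} with $\cN(0,(|Z|^2+\sigma^2)I)$. Twice the contribution of one frequency is $\gamma R+f$, where $f=\log(1+y)-\gamma$.

Given $\x$, the quantity $f$ is increasing in $R$, so its covariance with $R$ is nonnegative. Thus $\E[f\mid\x]\le\E[Rf\mid\x]$, and \eqref{eq:size} gives
\[
\E[\gamma R+f\mid\x]\le\E[R\log(1+y)\mid\x]\le\log(1+P/\tau).
\]
Hence
\begin{equation}\label{eq:floorpre}
I(\x;J\mid\z)\le\frac12\sum_\omega\E\log\Bigl(1+\frac{P_\omega}\tau\Bigr).
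\end{equation}
Jensen's inequality bounds this by $\frac d2\log(1+m/\tau)$. With \eqref{eq:reveal} and \eqref{eq:F}, we obtain \eqref{eq:floor}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gauss} (Gaussian codebooks)}\label{app:gauss}

Inequalities \eqref{eq:reveal}, \eqref{eq:reduce} and \eqref{eq:floorpre} require only that the power and $\Phi$ be finite. They hold conditionally on almost every $\cC$, and we average them over $\cC$. We omit this conditioning from the notation.

\paragraph{Step 1: the bundle and the floor}
The variable $P_\omega/m$ has a gamma law with mean $1$. Its shape parameter $a$ is $m$ at complex frequencies and $m/2$ at the real ones, of which there are at most two. The digamma function at $a$ is at least $\log a-1/a$, so $\E\psi(P_\omega/m)\le1/a$. Hence $F_1\le(d+2)/(2m)$. The second entry of the minimum now follows from \eqref{eq:reveal}, \eqref{eq:floorpre} and Jensen's inequality.

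\paragraph{Step 2: a larger exponent}
Let $L=16\log(2+d/\log k)$, so that $L\ge2$. If $L\ge m$, then $I(\x;J)\le L\log k$ and we are done. Otherwise take $\theta=L/m$. The noise $\g_i$ is independent of $(\x,\z,\s_i)$, so \eqref{eq:law} gives
\[
I(\x;J_i\mid\z)\le I(\x;\s_i\mid\z)\le I(\x,\z;\s_i)=-\frac12\sum_\omega\E\log(1-p_{i\omega}).
\]
For every admissible $\lambda$,
\[
-\log(1-p_i)-\psi(b_i)=-\log(1-\lambda_i)+\frac{p_i-\lambda_i}{1-\lambda_i}\le\frac{p_i}{1-\lambda_i}\le\frac{p_i}{1-\theta}.
\]
Since $\sum_ip_i=1$, inequality \eqref{eq:reduce} becomes
\begin{equation}\label{eq:L}
I(\x;J\mid\z)\le L\log k+\frac d2+\frac L{2m}\sum_{i,\omega}\E\psi(r_{i\omega}).
\end{equation}

\paragraph{Step 3: flattening the peaks}
At one frequency, put
\[
B_i=mp_i,\qquad\delta=\frac1m\sum_i(B_i-L+1)_+\in[0,1],\qquad m\lambda_i=\min(B_i,L-1)+\delta .
\]
These shares are positive, sum to $1$, and are at most $\theta$. If $r_i>1$, then $B_i>L-1\ge1$ and $\psi(r_i)\le r_i-1\le(B_i-L+1)_+$. If $r_i\le1$, then
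\[
\psi(r_i)\le-\log r_i\le\log(1+\delta/B_i)\le4(\delta/B_i)^{1/4}.
\]
By symmetry and H\"older's inequality,
\[
\E\psi(r_i)\le\E\delta+4(\E\delta)^{1/4}\bigl(\E B_i^{-1/3}\bigr)^{3/4}.
\]
The variables $|V_i|^2$ are i.i.d.\ with law $\mathrm{Exp}(1)$ or $\chi_1^2$. Their sum $P$ is independent of the vector $p$, so $B_i=\E[|V_i|^2\mid p]$. Jensen's inequality gives
\[
\E B_i^{-1/3}\le\E|V_i|^{-2/3}\le C,\qquad \E\delta\le\E(|V_i|^2-L+1)_+\le Ce^{-L/4}.
\]
The last term of \eqref{eq:L} is therefore at most $CLde^{-L/16}\le CL\log k$. Adding $F_1$ completes the proof. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tight} (tightness)}\label{app:tight}

All the upper bounds follow from Propositions~\ref{prop:cap} and~\ref{prop:gauss}. For (a), use $\log(1+3y)\le3\log(1+y)$. For (c), note that $\log k\cdot\log(2+d/\log k)=o(d)$ when $\log k=o(d)$.

For the lower bounds, let $n=\lfloor(d-1)/2\rfloor\ge d/4$. In Steps 1 to 4, the index $\omega$ ranges over the complex frequencies $1,\dots,n$, and we set $V_{i\omega}=1$ at the real frequencies. We use that $I(\x;J)\ge\sum_aI(x_a;J)$ when the components $x_a$ of $\x$ are independent.

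\paragraph{Step 1: nearest-neighbor cleanup}
This is a random coding argument of the kind used in~\cite{lapidoth}. Suppose all $V_{i\omega}\in\{\pm1\}$, and fix $i$. By \eqref{eq:law}, the variables $W_\omega=V_{i\omega}\re Y_{i\omega}$ are i.i.d.\ and independent of the values, with the law of
\[
R+\sqrt{\tfrac12\bigl((m-1)R+\sigma^2\bigr)}\;\zeta ,
\]
where $R\sim\mathrm{Exp}(1)$ and $\zeta\sim\cN(0,1)$ are independent. Thus $\E W=1$, $\E W^2=(m+3+\sigma^2)/2$ and $\E W^4\le C(\E W^2)^2$. Put
\[
\beta=\frac n{2\E W^2}=\frac n{m+3+\sigma^2}.
\]

Fix $0<\eta<1/4$, and draw $K=\min(k,\lceil e^{(1-4\eta)\beta}\rceil)$ independent uniform words from $\{\pm1\}^n$. Let $\x$ consist of $m$ independent uniform indices, which select the values. Each slot outputs the nearest word, that is, the word $(c_\omega)$ that maximizes the score $\sum_\omega c_\omega\re Y_{i\omega}$.

The correct word has score $\sum W_\omega$. By Chebyshev's inequality, outside an event of probability $C/(\eta^2\beta)$ we have
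\[
\sum W_\omega>(1-\eta)n\qquad\text{and}\qquad\sum W_\omega^2<(1+\eta)n\,\E W^2 .
\]
The vector $W$ is independent of the codebook and of $\x$. So the score of any other word is $\sum\epsilon_\omega W_\omega$, with uniform signs independent of $W$. Hoeffding's inequality bounds the error probability of a slot by
\[
\frac C{\eta^2\beta}+Ke^{-(1-3\eta)\beta}\le\frac C{\eta^2\beta}+2e^{-\eta\beta}.
\]
We apply Fano's inequality to each slot and choose a codebook at least as good as the average. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:lb1sharp}
\CAP\ge(1-o(1))\,m\min(\log k,\beta)\qquad\text{as }\beta\to\infty,
\end{equation}
uniformly in the other parameters. In regime (i), $\beta\to\infty$ and $m\beta\sim d/2$. This proves (b) in that regime.

For bounded $\beta$, use the two words $\pm(1,\dots,1)$. A slot is correct when $\sum W_\omega>0$. Given the $R_\omega$, this sum is Gaussian with mean $T=\sum R_\omega>0$ and variance $((m-1)T+n\sigma^2)/2$. The Paley--Zygmund inequality gives $\Pr(T\ge n/2)\ge1/8$. On this event, the squared mean is at least $\beta/2$ times the variance. Each slot is therefore correct with probability at least $\frac12+c\min(1,\sqrt\beta)$, and by Pinsker's inequality it carries at least $c\min(1,\beta)$ nats. Combining this with \eqref{eq:lb1sharp} gives, for all parameters,
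\begin{equation}\label{eq:lb1}
\CAP\ge c\min\bigl\{m\log k,\ d,\ dm/\sigma^2\bigr\}.
\end{equation}

\paragraph{Step 2: rounding the retrievals}
The other two constructions use the following scalar quantizer. We write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable.

\begin{lemma}\label{lem:round}
Let $\sigma^2\le m$ and $0<\eta\le1/2$, and let $N\ge3$ be an integer. There is an odd map $q:\R\to\R$ with at most $N$ values whose error $e(y)=q(y)-y$ has the following property. Suppose that at a complex frequency $V_i=\epsilon_iV_0$, where $\epsilon_i\in\{\pm1\}$ and the unit complex number $V_0$ are functions of $\x$. Let $y_i=\re Y_i$ for all $i$, or $y_i=\im Y_i$ for all $i$. Then
\[
\|e(y_i)\|_\ell\le C_{\eta,\ell}\sqrt m\,N^{\eta-1}\quad(\ell\ge1),\qquad
\Bigl\|\sum_i\epsilon_ie(y_i)\Bigr\|_2\le C_\eta\,mN^{\eta-1}.
\]
\end{lemma}

\begin{proof}
Let $M=\lfloor(N-1)/2\rfloor\ge N/4$ and $\Delta=\sqrt m\,N^{\eta-1}$. Let $q$ round to the nearest point of $\Delta\{-M,\dots,M\}$, with ties broken toward zero. Then
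\[
|e(y)|\le\Delta+|y|\mathbf 1\{|y|>M\Delta\}\le\Delta+|y|^{1+1/\eta}(M\Delta)^{-1/\eta}.
\]
By \eqref{eq:fourier}, $\|Y_i\|_\ell\le C_\ell\sqrt m$ for every $\ell$. Since $M\Delta\ge\sqrt m\,N^\eta/4$, the first bound follows. It also gives the second bound when $m=1$.

Let $m\ge2$, and condition on $(\x,\z)$. Since $e$ is odd, $\epsilon_ie(y_i)=e(y_i')$ with $y_i'=\epsilon_iy_i$. By \eqref{eq:law}, the $y_i'$ are jointly Gaussian. They have a common mean $\mu$ with $|\mu|\le R$, a common variance $s^2=((m-1)R+\sigma^2)/2$, and pairwise covariances $-R/2$. Their correlations are thus at most $1/(m-1)$ in absolute value.

Gebelein's inequality~\cite{gebelein} states that square-integrable functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. Hence
\[
\operatorname{Var}\Bigl(\sum_ie(y_i')\Bigr)\le2m\,\E e(y_1')^2 .
\]
To bound the mean, note that $\E[\operatorname{sign}y_1'\mid|y_1'|]=\tanh(\mu|y_1'|/s^2)$. Therefore $\E e(y_1')=\E[e(y_1')\tanh(\mu y_1'/s^2)]$. Moreover,
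\[
\E\tanh^2\Bigl(\frac{\mu y_1'}{s^2}\Bigr)\le\min\Bigl\{1,\frac{\mu^2}{s^2}\Bigl(1+\frac{\mu^2}{s^2}\Bigr)\Bigr\}\le\frac{2\mu^2}{s^2}\le\frac{8R}m .
\]
The Cauchy--Schwarz inequality now gives
\[
\E\Bigl[\Bigl(\sum_ie(y_i')\Bigr)^2\Bigm|\x,\z\Bigr]\le m(2+8R)\,\E[e(y_1)^2\mid\x,\z].
\]
The expectation of the right side is at most $m\|2+8R\|_2\|e(y_1)\|_4^2\le C_\eta m^2N^{2\eta-2}$.
\end{proof}

\paragraph{Step 3: common phases}
Assume $\sigma^2\le m$. Give every slot the same value, whose coefficients $V_\omega$ are independent and uniform on the unit circle. Let $N=\lfloor k^{1/(2n)}\rfloor$, and suppose for now that $N\ge3$. Each slot rounds the real and imaginary parts of all $Y_{i\omega}$ by Lemma~\ref{lem:round} with $\eta=1/2$. This uses at most $N^{2n}\le k$ outputs.

Let $\widehat Y_\omega$ be the average over the slots of the rounded coefficients. By \eqref{eq:fourier},
\[
\frac1m\sum_iY_{i\omega}=R_\omega V_\omega+\frac\sigma m\sum_iG_{i\omega}.
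\]
Hence $\widehat Y_\omega=R_\omega V_\omega+E_\omega$, where $\|E_\omega\|_2\le C\delta$ and $\delta^2=1/N+\sigma^2/m$. The angle $\vartheta\in(-\pi,\pi]$ from $\widehat Y_\omega$ to $V_\omega$, with $\arg0=0$, satisfies $|\vartheta|\le\pi|E_\omega|/R_\omega$. By H\"older's inequality,
\[
\E|\vartheta|^{1/2}\le\sqrt\pi\,\|E_\omega\|_2^{1/2}\bigl(\E R^{-2/3}\bigr)^{3/4}\le C\delta^{1/2}.
\]
Comparison with the density $y\mapsto(4\delta)^{-1}\exp(-|y/\delta|^{1/2})$ bounds the differential entropy of $\vartheta$ by $\log\delta+C$. Thus $I(V_\omega;\widehat Y_\omega)\ge\log(1/\delta)-C$. Summing over $\omega$ gives
\begin{equation}\label{eq:lb2}
\CAP\ge\tfrac18\min\bigl\{\log k,\ d\log(m/\sigma^2)\bigr\}-Cd .
\end{equation}
If $N<3$, then $\log k\le d\log3$, and \eqref{eq:lb2} holds trivially.

We can now prove (a). If $\sigma^2\ge m$ or $m\log k\le d$, then \eqref{eq:lb1} gives $\CAP\ge cU$. Otherwise \eqref{eq:lb1} gives $\CAP\ge cd$. Adding a large constant multiple of this inequality to \eqref{eq:lb2} yields
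\[
\CAP\ge c\bigl(d+\min\{\log k,\ d\log(m/\sigma^2)\}\bigr)\ge cU,
\]
since $\log(1+y)\le1+\log y$ for $y\ge1$.

\paragraph{Step 4: independent signs}
Consider regime (ii), with $t=0$. Let $N=\lfloor k^{1/n}\rfloor$. Then $N\to\infty$, $\log N=o(m)$ and $n\log N\sim\log k$. Let all $V_{i\omega}$ be independent uniform signs, and fix $0<\eta<1/4$. Each slot outputs $(q(\im Y_{i\omega}))_\omega$, with $q$ from Lemma~\ref{lem:round}.

Work at one frequency, and put $y_i=\im Y_i$ and $\delta=N^{2\eta-1}$. The constraint observed in~\cite{source} reads $\sum_iV_iy_i=\im|Z|^2=0$. Lemma~\ref{lem:round} and Chebyshev's inequality give
\[
\pi_1:=\Pr\Bigl(\Bigl|\sum_iV_iq(y_i)\Bigr|\le m\delta\Bigr)\ge1-C_\eta N^{-2\eta}.
\]
Let $\pi_0$ be the same probability with $V$ replaced by an independent uniform sign vector $V'$. We bound $\pi_0$ using two estimates.

First, the Khintchine and Minkowski inequalities with exponent $\ell=1/\eta$ give $\|\sum_iV_i'e(y_i)\|_\ell\le C_\eta mN^{\eta-1}$. By Markov's inequality,
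\[
\Pr\Bigl(\Bigl|\sum_iV_i'e(y_i)\Bigr|>m\delta\Bigr)\le\frac{C_\eta}N .
\]
Second, let $\rho=\langle V,V'\rangle/m$. Given $(\x,\z,V')$, the sum $\sum_iV_i'y_i$ is centered Gaussian with variance $m^2R(1-\rho^2)/2$, by \eqref{eq:law}. Since $\Pr(|\rho|>1/2)\le2e^{-m/8}$ and $\E R^{-1/2}<\infty$,
\[
\Pr\Bigl(\Bigl|\sum_iV_i'y_i\Bigr|\le2m\delta\Bigr)\le C\delta+2e^{-m/8}.
\]
Because $\log N=o(m)$, these estimates give $\pi_0\le C_\eta\delta$ eventually. Data processing for relative entropy now yields
\[
I\bigl(V;(q(y_i))_i\bigr)\ge\pi_1\log\frac1{\pi_0}-\log2\ge(1-2\eta-o(1))\log N .
\]
Summing over the $n$ frequencies and letting $\eta\to0$ gives $\CAP\ge(1-o(1))\log k$. This proves (b) in regime (ii).

\paragraph{Step 5: Gaussian codebooks}
Consider regime (i), with $t=0$, and fix $0<\eta<1$. Give each slot its own list of $K=\min(k,\lceil e^{(1-\eta)d/(2m)}\rceil)$ independent HRR vectors. Let $\x$ select one vector from each list, uniformly and independently. The values are then HRR-distributed. Slot $i$ outputs the vector in its list that has the largest inner product with $\tilde\vv_i$.

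By Parseval's identity and independence across frequencies, $\langle\vv_i,\tilde\vv_i\rangle$ has mean $1$ and variance at most $Cm/d$. Likewise, $\|\tilde\vv_i\|^2$ has mean at most $m+2$ and variance at most $Cm^2/d$. Every other vector in the list is independent of $\tilde\vv_i$, so its score is conditionally $\cN(0,\|\tilde\vv_i\|^2/d)$. The error probability is at most
\[
o(1)+K\exp\Bigl(-(1-o(1))\frac d{2m}\Bigr)=o(1).
\]
Fano's inequality gives $I(\x;J\mid\cC)\ge(1-o(1))\,m\log K$. Letting $\eta\to0$ proves (c). \hfill$\square$

\section{Limitations}\label{app:limits}

\paragraph{Dependence on the spectrum}
At $t=0$, a power constraint alone need not give any bound below $m\log k$. Let $d\ge2m+1$, and let $\vv_i$ be a unit vector supported on the frequencies $\pm i$, with an independent phase that is uniform on the $k$th roots of unity. Then $Y_{ii}=|S_{ii}|^2V_{ii}$ reveals this phase, and $I(\x;J)=m\log k$. The term in $\Phi$ therefore cannot be dropped from \eqref{eq:main}. We do not claim that its coefficient is optimal.

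\paragraph{Conditioning and quantization in the independence bound}
Let $t=0$, $m\ge2$ and $d\ge3$, and take constant unitary values. The unquantized retrievals satisfy $\im\sum_i\overline{V_{i1}}Y_{i1}=0$, an event of probability zero under the product of their marginals. Their total correlation is thus infinite.

Conditioning on $\z$ is also needed. Let $J_i=\mathbf 1\{|Y_{i1}|^2>m\}$ and $A=\mathbf 1\{R_1>1\}$. By \eqref{eq:law}, $\Pr(J_i=1\mid R_1)\to e^{-1/R_1}$ as $m\to\infty$, so $I(J_i;A)$ has a positive limit. Hence, for large $m$,
\[
\sum_iH(J_i)-H(J)\ge\sum_iI(J_i;A)-\log2\ge cm,
\]
although $k=2$.

\paragraph{Receivers that know the symbols}
Like the analysis in~\cite{source}, our main results average over the symbols. If the receiver is given $\s=(\s_1,\dots,\s_m)$, then \eqref{eq:fourier} reduces at each frequency to a scalar Gaussian channel. Its noise variance is $\sigma^2$, and its average signal power is $\E[|Z|^2\sum_i|S_i|^2]\le(m+2)\E P$. By Jensen's inequality, every encoder satisfies
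\[
I(\x;J\mid\s)\le\frac d2\log\Bigl(1+\frac{m(m+2)}{dt^2}\Bigr).
\]
So \eqref{eq:old} holds for this receiver as well once $dt^2\ge m(m+2)$.

At $t=0$ and $d\ge3$, however, this receiver can obtain the full $m\log k$ nats, even from unitary values. Let $V_{i1}=e^{2\pi\mathrm{i}\varphi}$ for all $i$, with $\varphi$ uniform modulo $1$, and let $J_i$ be the $i$th base-$k$ digit of $\arg(Y_{i1})/(2\pi)\in[0,1)$. Given $\s$, shifting $\varphi$ by $k^{-i}$ advances $J_i$ cyclically and fixes $J_{i+1},\dots,J_m$. Hence $J$ is uniform given $\s$, and $I(\x;J\mid\s)=m\log k$. Averaging over the symbols is therefore necessary for a bound such as $d/2+\log k$.

\end{document}
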